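# Necessity of the sample splitting conditions for Markov chains with summable mixing rates

Claude

*Autonomous unpublished manuscript*

Schick (2001) gave sufficient conditions for constructing estimates with a prescribed influence function from a stationary Markov chain, and conjectured that they are necessary. We prove necessity for square-integrable martingale influence functions in every model whose β-mixing coefficients are dominated, up to constants, by one non-increasing summable sequence. No smoothness is assumed, and a version for periodic chains is included. The result extends to Schick's local conditions for semi-parametric models when the squared influence functions are uniformly integrable along local sequences. Summability is the exact threshold among non-increasing rates with a doubling property. For each such rate that is not summable, we give a model which satisfies Schick's ergodicity assumption and admits an efficient estimate, but in which his conditions cannot be met.

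*Keywords:* absolute regularity; asymptotically linear estimate; contiguity; efficient estimation; influence function; sample splitting; stationary Markov chains.

## 1. Introduction

Consider observations $\mathbf X_n=(X_0,\dots,X_n)$ from a stationary Markov chain on a countably generated state space $(S,\mathcal S)$. Write $M$ for the transition kernel, $F$ for the law of $X_0$, and $Q$ for the law of $(X_0,X_1)$. For a measurable function $f$ on $S^2$ put
$$
Qf=\int f\,dQ,\quad \|f\|^2=Q|f|^2,\quad Mf(x)=\int M(x,dy)f(x,y),\quad \mathbb S_tf=\sum_{j=1}^tf(X_{j-1},X_j).
$$
We also regard $Mf$ as a function on $S^2$ that depends on the first argument only. Given a square-integrable $h:S^2\to\mathbb R^m$, depending on the unknown law, one looks for an estimate $Z_n$ with
$$
n^{1/2}(Z_n-n^{-1}\mathbb S_nh)=o_p(1).\tag{1.1}
$$

Schick (2001) reduced this problem to estimating $h$ from an independent copy $\tilde{\mathbf X}_n$ of the sample. Suppose $\tilde h_n=h_n(\cdot,\cdot\,;\tilde{\mathbf X}_n)$ satisfies
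$$
n^{-1/2}\,\mathbb S_nM(\tilde h_n-h)=o_p(1)\tag{1.2}
$$
and
$$
n^{-1}\,\mathbb S_nM|\tilde h_n-h|^2=o_p(1).\tag{1.3}
$$
His Theorem 3.2 then produces $Z_n$ by sample splitting, provided $\beta_1(t)\to0$, where
$$
\beta_d(t)=\int F(dx)\sup_{B\in\mathcal S}\Big|\frac1d\sum_{i=0}^{d-1}M^{t+i}(x,B)-F(B)\Big|.
$$
This proviso is his condition (B0), and $\beta_1$ is the β-mixing coefficient. His Theorem 7.1 is a local version for semi-parametric models. In his introduction he conjectured that its conditions are necessary.

The conjecture rests on the case of independent observations. There the constructions of Bickel (1982) and Schick (1986) are matched by a converse due to Klaassen (1987): if a locally asymptotically linear estimate exists, its influence function can be estimated consistently and $\sqrt n$-unbiasedly. For dependent data, later work has concentrated on sufficiency. Lunde (2019) justified splitting for statistics that are stable under deletion of observations. Semenova *et al.* (2023), Ballinari and Wehrli (2024) and Ciganovic *et al.* (2026) developed cross-fitting schemes for time series. Balkus *et al.* (2026) studied random folds under an absolute continuity assumption. We know of no converse for Markov chains.

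The main result of this paper is that converse, together with the mixing rate at which it fails. Adding $u(y)-u(x)$ to $h$ does not affect (1.1), so a converse needs a normalization. We use the one in Schick's semi-parametric theorem, namely $h=\theta+\psi$ with $\theta$ constant and $M\psi=0$. Fix a positive non-increasing sequence $b$ with $\sum_tb(t)<\infty$ and consider the condition

**(R)** $\quad\beta_d(t)\le Cb(t)$ for all $t\ge1$, for some positive integer $d$ and some $C<\infty$.

The sequence $b$ is common to the model, while $C$ and $d$ may depend on the unknown law. The single choice $b(t)=1/(t\log^2(t+1))$ covers all geometric rates and all rates $t^{-\gamma}$ with $\gamma>1$. Under (R) we show that (1.1) can be achieved throughout a model if and only if (1.2) and (1.3) can. Under (B0) alone this is false, even if $\beta_1(t)=O(1/(t\log t))$.

Dependence creates two difficulties. The first-order behaviour of the given estimate determines $\psi$ only up to terms $u(y)-u(x)$, and these have to be removed without any rate for estimating $M$. Also, (1.2) requires the estimation error to have a small long-run variance, which does not follow from a small $L_2$ norm. We handle both by minimizing one criterion over a slowly growing finite class. The criterion uses values of the estimate on short blocks, as in Carlstein (1986) and Politis and Romano (1994). Selection by an empirical long-run variance was used for a different purpose by Belomestny *et al.* (2020). Our construction proves existence and is not meant as a practical algorithm.

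Section 2 contains a contiguity lemma and variance bounds. Section 3 extends Schick's sufficiency theorem so that it covers periodic chains. The converse is proved in Section 4 and carried over to semi-parametric models in Section 5. Section 6 gives the counterexample.

## 2. Contiguity and variance bounds

Let
$$
s(t)=\sup\{P((X_0,X_t)\in N):(F\times F)(N)=0\}
$$
be the mass of the singular part of the law of $(X_0,X_t)$. If $N$ is $F\times F$-null, with sections $N_x$, then so is $\{(x,y):M(y,N_x)>0\}$. Hence $s$ is non-increasing. A single null set $N$ attains the supremum for all $t$, and taking $B=N_x$ gives $s(t+d-1)\le\beta_d(t)$. Thus both (B0) and (R) imply $s(t)\to0$.

**Lemma 2.1.** *Suppose $s(t_n)\to0$. Take a fixed number of blocks of consecutive observations, each starting at least $t_n$ time steps after the end of the preceding one. Then their joint laws are contiguous with respect to the products of their marginal laws.*

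**Proof.** Given $\varepsilon>0$, let $t$ be the least positive integer with $s(t)<\varepsilon$. Then $t_n\ge t$ eventually. Let $p$ be the $F\times F$-density of the absolutely continuous part of the law of $(X_0,X_t)$. Choose $K$ with $\iint (p\wedge K)\,dF\,dF\ge1-\varepsilon$.

Since $\mathcal S$ is countably generated, $(p(x,y)\wedge K)F(dy)\le M^t(x,dy)$ for $F$-almost all $x$. For these $x$ and every measurable $\varphi:S\to[0,1]$,
$$
\int M^t(x,dy)\varphi(y)\le K\int\varphi\,dF+1-\int (p(x,y)\wedge K)F(dy).
$$
Let $\xi$ be a function of $(X_0,\dots,X_i)$, let $\zeta$ be a function of $(X_j)_{j\ge i+t}$, and let $\tilde\zeta$ be a copy of $\zeta$ independent of $\xi$. The Markov property gives
$$
P((\xi,\zeta)\in A)\le KP((\xi,\tilde\zeta)\in A)+\varepsilon
$$
for all measurable $A$. This proves the claim for two blocks. The inequality persists when independent variables are adjoined, and contiguity is transitive. So further blocks can be split off one at a time. □

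Condition (R) excludes non-trivial invariant sets and therefore implies ergodicity. Under ergodicity, $t^{-1/2}\mathbb S_tf$ is asymptotically $\mathcal N(0,\|f\|^2)$ for every real $f\in L_2(Q)$ with $Mf=0$ (Billingsley 1961). Put
$$
v_t(f)=t^{-1}\operatorname{Var}(\mathbb S_tf),\qquad r(k)=\frac1k\sum_{t=1}^k\sum_{j\ge t}b(j).
$$
Then $v_t^{1/2}$ is a seminorm, and $r(k)$ decreases to zero. Constants $C$ below may depend on the law of the chain.

**Lemma 2.2.** *Suppose (R) holds. If $k\ge1$ and $f:S^{k+1}\to[-1,1]$ is measurable, then*
$$
\operatorname{Var}\Big(\frac1N\sum_{i=0}^{N-1}f(X_i,\dots,X_{i+k})\Big)\le \frac{Ck}N.\tag{2.1}
$$
*For bounded measurable $g:S^2\to\mathbb R$,*
$$
\sup_{t\ge k}v_t(g)\le v_k(g)+Cr(k)\|g\|_\infty^2.\tag{2.2}
$$

**Proof.** Let $\gamma_j$ be the autocovariances of the summands in (2.1), and let $\Gamma_t=\gamma_1+\dots+\gamma_t$. Conditioning on $X_0,\dots,X_k$ gives
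$$
|\gamma_j+\dots+\gamma_{j+d-1}|\le4d\beta_d(j-k),\qquad j>k.
$$
Hence $\sup_t|\Gamma_t|\le Ck$. The variance of the sum is $N\gamma_0+2\sum_{t<N}\Gamma_t$, so (2.1) follows.

Now take $k=1$ and $f=g$ with $\|g\|_\infty\le1$. Then $|\Gamma_{t+d}-\Gamma_t|\le Cb(t)$. So there is a $d$-periodic sequence $\Gamma_t^*$, bounded by $C$, with $|\Gamma_t-\Gamma^*_t|\le C\sum_{j\ge t}b(j)$. It follows that $v_t(g)$ is within $C(r(t)+1/t)$ of $\gamma_0+2d^{-1}\sum_{j=1}^d\Gamma_j^*$. Since $1/t\le Cr(t)$, this proves (2.2). □

For real $\psi\in L_2(Q)$ with $M\psi=0$ we shall use the truncation
$$
\psi^c=\psi1_{\{|\psi|\le c\}}-M(\psi1_{\{|\psi|\le c\}}).
$$
It satisfies $|\psi^c|\le2c$ and $M\psi^c=0$, and for every $t$,
$$
v_t(\psi-\psi^c)^{1/2}=\|\psi-\psi^c\|\le\|\psi1_{\{|\psi|>c\}}\|.\tag{2.3}
$$

## 3. Sufficiency for the 2-split

The following martingale argument is essentially Schick's.

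**Lemma 3.1.** *Let $f_n$ be random functions on $S^2$ that are independent of the chain. The law of the chain may depend on $n$. If $n^{-1}\mathbb S_nM|f_n|^2=o_p(1)$, then*
$$
n^{-1}\mathbb S_n|f_n|^2=o_p(1)\quad\text{and}\quad n^{-1/2}\mathbb S_n(f_n-Mf_n)=o_p(1).
$$

**Proof.** Condition on $f_n$. Multiply the $j$th summands by the predictable indicator of $\{\mathbb S_jM|f_n|^2\le\varepsilon n\}$. With probability tending to one, this changes neither sum. After the change, $\mathbb S_n|f_n|^2$ has mean at most $\varepsilon n$, and $\mathbb S_n(f_n-Mf_n)$ has second moment at most $\varepsilon n$. As $\varepsilon$ is arbitrary, the claims follow. □

Thus, under (1.3), condition (1.2) is equivalent to
$$
n^{-1/2}\mathbb S_n(\tilde h_n-h)=o_p(1).\tag{3.1}
$$
Choose integers $m_n$ with $1\le t_n=n-2m_n=o(n^{1/2})$. With $\mathbf X_{n,1}=(X_0,\dots,X_{m_n})$ and $\mathbf X_{n,2}=(X_{n-m_n},\dots,X_n)$, Schick's estimate is
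$$
Z_n=\frac1{2m_n}\Big(\sum_{j=1}^{m_n}h_{m_n}(X_{j-1},X_j;\mathbf X_{n,2})+\sum_{j=n-m_n+1}^nh_{m_n}(X_{j-1},X_j;\mathbf X_{n,1})\Big).\tag{3.2}
$$

**Theorem 3.2.** *If $s(t_n)\to0$, then (3.1) implies that the estimate (3.2) satisfies (1.1). In particular, (1.2) and (1.3) imply this. If $s(t_n)\not\to0$, there are $h$ and $h_n$ satisfying (1.2) and (1.3) for which (3.2) violates (1.1).*

**Proof.** By (3.1) and Lemma 2.1, replacing $h_{m_n}$ by $h$ in (3.2) changes $Z_n$ by $o_p(n^{-1/2})$. The resulting average differs from $n^{-1}\mathbb S_nh$ by at most $2t_nQ|h|/n$ in $L_1$. This proves the first assertion.

For the last assertion, let $N$ be a null set attaining every $s(t)$. Take $h=0$ and $h_n(x,y;x_0,\dots,x_n)=n1_N(y,x_0)$. The left sides of (1.2) and (1.3) vanish almost surely, whereas $P(Z_n\ge1/2)\ge s(t_n)$. □

**Remark.** If $M(x,\cdot)\ll F$ for almost all $x$, then $s(1)=0$. One may then take $t_n\in\{1,2\}$, whatever the mixing rate.

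## 4. Recovering the influence function

A model is any family $\mathcal P$ of laws of stationary Markov chains on $(S,\mathcal S)$. For each $P\in\mathcal P$ let $h=\theta+\psi$, where $\theta=\theta_P\in\mathbb R^m$ and $\psi=\psi_P$ is square-integrable with $M\psi=0$. Estimates and the measurable functions $h_n$ may not depend on $P$.

**Theorem 4.1.** *Suppose every $P\in\mathcal P$ satisfies (R) with the same $b$. Then the following are equivalent.*

(i) *There is an estimate $T_n=T_n(\mathbf X_n)$ satisfying (1.1) under every $P\in\mathcal P$.*

(ii) *There are functions $h_n$ satisfying (1.2) and (1.3) under every $P\in\mathcal P$.*

(iii) *There are functions $h_n$ such that, under every $P\in\mathcal P$,*
$$
\|\tilde h_n-h\|^2+E\big(n^{-1}|\mathbb S_n(\tilde h_n-h)|^2\,\big|\,\tilde{\mathbf X}_n\big)=o_p(1).
$$

Statement (iii) contains both $L_2$-consistency and the unbiasedness condition $n^{1/2}Q(\tilde h_n-h)=o_p(1)$. The proof needs three lemmas. The first removes the ambiguity caused by terms $u(y)-u(x)$. It conditions on both ends of a block, a device also used by Peligrad (2020).

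**Lemma 4.2.** *Suppose (R) holds. Let real functions $f_n$ converge weakly in $L_2(Q)$ to $f$, where $Mf=0$. If $\limsup_{t\to\infty}v_t(f_n)\to0$ as $n\to\infty$, then $f=0$.*

**Proof.** Fix $l$ and define the bounded linear operator
$$
\Lambda_lg=\mathbb S_lg-E(\mathbb S_lg\mid X_0,X_l),\qquad g\in L_2(Q).
$$
Let $D_1,\dots,D_t$ be the shifts of $\Lambda_lg$ to $t$ successive blocks of $l$ transitions. By the Markov property, $D_i$ has conditional mean zero given all observations outside the interior of its block. The $D_i$ are therefore uncorrelated with one another and with $\mathbb S_{lt}g-\sum_iD_i$. Hence
$$
E(\Lambda_lg)^2\le l\,v_{lt}(g)\qquad\text{for all }t.
$$
It follows that $\Lambda_lf_n\to0$, and weak continuity gives $\Lambda_lf=0$. So for every $l$ there is a function $w_l$ with $l^{-1/2}\mathbb S_lf=w_l(X_0,X_l)$ almost surely.

Let $a=\lfloor l^{1/2}\rfloor$ and $Y_l=l^{-1/2}(\mathbb S_{l-a}f-\mathbb S_af)$. Since $Mf=0$, we have $E(Y_l-w_l(X_0,X_l))^2=2a\|f\|^2/l$. Thus the event
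$$
\{|Y_l-w_l(X_0,X_l)|\le l^{-1/8}\}
$$
has probability tending to one.

Suppose $f\ne0$. Then $Y_l$ has a continuous limit law. If the three blocks $X_0$, $(X_a,\dots,X_{l-a})$ and $X_l$ are made independent, the probability of the same event therefore tends to zero. This contradicts Lemma 2.1. □

Assume now (i), and take $m=1$. Let $\{B_1,B_2,\dots\}$ be an algebra generating $\mathcal S$. Enumerate as $\mathcal G$, starting with the zero function, the finite rational linear combinations of indicators of rectangles $B_i\times B_j$. For any $Q$, every bounded measurable function is an $L_2(Q)$-limit of a uniformly bounded sequence from $\mathcal G$.

Put $k=k_n=\lfloor n^{1/4}\rfloor$. Choose positive integers $K_n$, depending only on $b$, such that
$$
K_n\to\infty,\qquad K_n=O(\log n),\qquad K_n^2r(k_n)\to0.\tag{4.1}
$$
Let $\mathcal G_n$ consist of those of the first $K_n$ elements of $\mathcal G$ that are bounded by $K_n$. With $\sigma=\|\psi\|$, define
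$$
\begin{aligned}
J_n(g)={}&E\big(1\wedge|k^{-1/2}\mathbb S_k(g-Qg-\psi)|\big)+(v_k(g)-\sigma^2)_+\\
&+(\|g\|^2-\sigma^2)_++\sum_{l\ge1}2^{-l}|Q(g1_{B_l\times S})|,\\
D_n(g)={}&\|g-\psi\|^2+\sup_{t\ge k}v_t(g-\psi).
\end{aligned}
$$
The quantity we need to make small is $D_n$. The one we can estimate is $J_n$.

**Lemma 4.3.** *We have $\min_{g\in\mathcal G_n}J_n(g)\to0$. If $g_n\in\mathcal G_n$ and $J_n(g_n)\to0$ along a subsequence, then $D_n(g_n)\to0$ along that subsequence.*

**Proof.** By (2.2), a bounded $f$ satisfies $\limsup_tv_t(f)\le l\|f\|^2+Cr(l)\|f\|_\infty^2$ for every $l$. Approximate $\psi$ by $\psi^c$, using (2.3), and then approximate $\psi^c$ boundedly from $\mathcal G$. For each $\varepsilon>0$ this gives a $g\in\mathcal G$ with
$$
\|g-\psi\|\le\varepsilon\quad\text{and}\quad\limsup_tv_t(g-\psi)\le\varepsilon^2.
$$
This $g$ eventually belongs to $\mathcal G_n$, and $\limsup_nJ_n(g)\le2\varepsilon+2(2\sigma\varepsilon+\varepsilon^2)$. The first assertion follows.

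For the second, work along the subsequence. Put $Y_n=k^{-1/2}\mathbb S_k\psi$ and $R_n=k^{-1/2}\mathbb S_k(g_n-Qg_n-\psi)$. The variables $Y_n^2$ are uniformly integrable, because $Y_n$ is asymptotically $\mathcal N(0,\sigma^2)$ and $EY_n^2=\sigma^2$. The first two terms of $J_n$ show that $R_n$ tends to zero in probability and is bounded in $L_2$. Hence $E(R_nY_n)\to0$, and
$$
v_k(g_n-\psi)=ER_n^2=v_k(g_n)-\sigma^2-2E(R_nY_n)\to0.
$$
By (2.2) and (2.3),
$$
\sup_{t\ge k}v_t(g_n-\psi)^{1/2}\le v_k(g_n-\psi)^{1/2}+2\|\psi-\psi^c\|+Cr(k)^{1/2}(K_n+2c).
$$
Let $n\to\infty$ and then $c\to\infty$. By (4.1), the left side tends to zero.

The third term of $J_n$ gives $\limsup\|g_n\|\le\|\psi\|$. By the fourth term, every weak limit point $f$ of $g_n-\psi$ has $Q(f1_{B_l\times S})=0$ for all $l$, that is, $Mf=0$. Lemma 4.2 shows that $f=0$. Thus $g_n\to\psi$ weakly, and the bound on the norms makes the convergence strong. □

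To estimate $J_n$, set $Q_ng=n^{-1}\mathbb S_ng$ and, for $i=0,\dots,n-k$,
$$
\xi_i=k^{1/2}\big(T_k(X_i,\dots,X_{i+k})-T_n\big),\qquad
\zeta_i(g)=k^{-1/2}\sum_{j=i+1}^{i+k}\big(g(X_{j-1},X_j)-Q_ng\big).
$$
Write $\operatorname{Av}$ for the average over these $i$. Put $\hat\sigma^2=-2\log\max(n^{-1},\operatorname{Av}\cos\xi_i)$ and
$$
\begin{aligned}
\hat J_n(g)={}&\operatorname{Av}\big(1\wedge|\zeta_i(g)-\xi_i|\big)+(\operatorname{Av}\zeta_i(g)^2-\hat\sigma^2)_+\\
&+(Q_ng^2-\hat\sigma^2)_++\sum_{l\ge1}2^{-l}|Q_n(g1_{B_l\times S})|.
\end{aligned}
$$
Let $\hat g_n$ be the first minimizer of $\hat J_n$ in $\mathcal G_n$.

**Lemma 4.4.** *We have $D_n(\hat g_n)=o_p(1)$.*

**Proof.** Put $\xi_i^\circ=k^{-1/2}\sum_{j=i+1}^{i+k}\psi(X_{j-1},X_j)$. Stationarity, (i) and $k/n\to0$ give
$$
E\operatorname{Av}(1\wedge|\xi_i-\xi_i^\circ|)\to0.\tag{4.2}
$$
By (2.1) and the central limit theorem, $\operatorname{Av}\cos\xi_i^\circ\to e^{-\sigma^2/2}$ in probability. So $\hat\sigma^2=\sigma^2+o_p(1)$. Replacing $\xi_i$ and $\hat\sigma^2$ by $\xi_i^\circ$ and $\sigma^2$ therefore changes $\hat J_n(g)$ by $o_p(1)$, uniformly in $g$.

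Fix $g\in\mathcal G_n$, and define $\zeta_i^\circ(g)$ with $Qg$ in place of $Q_ng$. Both $\zeta_i(g)$ and $\zeta_i^\circ(g)$ are bounded by $2K_nk^{1/2}$. By (2.1), their difference has $L_1$ norm at most $CK_n(k/n)^{1/2}$. So this further replacement costs at most $CK_n^2kn^{-1/2}$ in $L_1$.

After these replacements, each empirical average in $\hat J_n(g)$ has as its mean the corresponding quantity in $J_n(g)$. It is the average of a function of at most $k+1$ consecutive observations, bounded by $4K_n^2k$. By (2.1), its $L_1$ error is at most $CK_n^2k^{3/2}n^{-1/2}$. Summing over the at most $K_n$ candidates yields
$$
\max_{g\in\mathcal G_n}|\hat J_n(g)-J_n(g)|=o_p(1)+O_p(K_n^3n^{-1/8})=o_p(1).
$$
The first part of Lemma 4.3 now gives $J_n(\hat g_n)=o_p(1)$. By its second part, for each $\varepsilon>0$ there is a $\delta>0$ such that, for all large $n$ and all $g\in\mathcal G_n$, $J_n(g)<\delta$ implies $D_n(g)<\varepsilon$. □

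**Proof of Theorem 4.1.** Statement (iii) gives (1.3) and (3.1) by the conditional Markov inequality, and hence (ii). Statement (ii) gives (i) by Theorem 3.2 with $t_n\to\infty$.

Assume (i). It suffices to prove (iii) for each coordinate, so let $m=1$. Put $n'=\lfloor n^{1/4}\rfloor$, let $g_n^*=\hat g_{n'}$ be computed from $X_0,\dots,X_{n'}$, and define
$$
h_n(x,y;\mathbf X_n)=T_n+g_n^*(x,y)-Q_ng_n^*.\tag{4.3}
$$
Using the given estimate to correct the bias follows Klaassen (1987). With $f_n=g_n^*-Qg_n^*-\psi$ we have $h_n-h=f_n+c_n$, where
$$
c_n=(T_n-\theta-Q_n\psi)-Q_nf_n.
$$
Here $Qf_n=0$, and Lemma 4.4 gives
$$
\|f_n\|^2+\sup_{t\ge n'}v_t(f_n)=o_p(1).\tag{4.4}
$$
In (4.4), $v_t$ is evaluated with $f_n$ held fixed.

The first $2n'$ terms of $\mathbb S_nf_n$ contribute $O_p(n'\log n)=o_p(n^{1/2})$. If $(X_{2n'},\dots,X_n)$ were independent of $(X_0,\dots,X_{n'})$, the remaining terms would contribute $o_p(n^{1/2})$, by (4.4) and Chebyshev's inequality. Lemma 2.1 transfers this to the actual chain. Hence $c_n=o_p(n^{-1/2})$.

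The left side in (iii) has the same law as $\|f_n\|^2+v_n(f_n)+(n+1)c_n^2$, which tends to zero in probability. □

## 5. The converse in semi-parametric models

Now let the model be indexed by $\vartheta$ in an open set $\Theta\subset\mathbb R^m$ and by an arbitrary nuisance parameter, which we omit from the notation. Let $\psi_\vartheta\in L_2(Q_\vartheta)$ satisfy $M_\vartheta\psi_\vartheta=0$. A sequence $\theta_n$ is local at $\theta$ if $\theta_n-\theta=O(n^{-1/2})$. We assume the following for every value of the nuisance parameter, every $\theta$ and every local sequence.

**(L1)** $\quad n^{-1/2}\mathbb S_n(\theta_n+\psi_{\theta_n}-\theta-\psi_\theta)\to0$ in $P_\theta$-probability.

**(L2)** The laws of $\mathbf X_n$ under $P_{\theta_n}$ and $P_\theta$ are mutually contiguous.

**(L3)** $\quad\lim_{c\to\infty}\limsup_nQ_{\theta_n}\big(|\psi_{\theta_n}|^21_{\{|\psi_{\theta_n}|>c\}}\big)=0$.

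The first two are Schick's (A2) and (A3). The third asks for uniform integrability where his (7.6) asks for bounded second moments. Note that (L2) extends to the pair $(\mathbf X_n,\tilde{\mathbf X}_n)$. We do not require the constants in (R) to stay bounded along local sequences.

**Theorem 5.1.** *Suppose every law in the model satisfies (R) with the same $b$, and that (L1)–(L3) hold. Then the following are equivalent.*

(i) *Some estimate satisfies (1.1), with $h=\theta+\psi_\theta$, throughout the model.*

(ii) *There are a $\sqrt n$-consistent estimate of $\theta$ and functions $\tilde\psi_{n,\vartheta}=\psi_n(\cdot,\cdot\,;\vartheta;\tilde{\mathbf X}_n)$ such that, throughout the model and for every local sequence,*
$$
n^{-1/2}\mathbb S_nM_{\theta_n}\tilde\psi_{n,\theta_n}\to0,\qquad
n^{-1}\mathbb S_nM_{\theta_n}|\tilde\psi_{n,\theta_n}-\psi_{\theta_n}|^2\to0\tag{5.1}
$$
*in $P_{\theta_n}$-probability.*

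**Proof.** That (ii) implies (i) is Schick's discretization argument. By Lemma 3.1, (L2) and (L1), the functions $\vartheta+\tilde\psi_{n,\vartheta}$ satisfy (3.1) under $P_\theta$ along every local sequence. Equivalently, the relevant probabilities tend to zero uniformly over $|\vartheta-\theta|\le cn^{-1/2}$, for each $c$. By Theorem 3.2, the corresponding estimates $Z_n(\vartheta)$ satisfy (1.1) along every local sequence. Substitute the preliminary estimate, rounded to $n^{-1/2}\mathbb Z^m$. With probability arbitrarily close to one, it lies in a set of boundedly many local grid points. A union bound gives (i).

Conversely, let $T_n$ be as in (i). It is $\sqrt n$-consistent. Take $h_n$ from (4.3) and put $\tilde\psi_{n,\vartheta}=\tilde h_n-\vartheta$. Theorem 4.1, (L1) and (L2) give
$$
n^{-1/2}\mathbb S_n(\tilde\psi_{n,\theta_n}-\psi_{\theta_n})\to0
$$
in $P_{\theta_n}$-probability. By Lemma 3.1, it remains to prove the second statement in (5.1). We treat one coordinate at a time. Let $g=\psi_\theta^c$, formed with $M_\theta$, and let $\eta^2=Q_\theta(\psi_\theta-g)^2$. The number $\eta$ can be made arbitrarily small.

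We first note that, for fixed $k$, the law of $\mathbf X_k$ under $P_{\theta_n}$ converges in total variation to its law under $P_\theta$. Indeed, let $A_n\subset S^{k+1}$ be measurable. By (2.1), the relative frequency of $A_n$ among the blocks of $\mathbf X_n$, minus $P_\theta(\mathbf X_k\in A_n)$, tends to zero in $P_\theta$-probability. By (L2) it also does so under $P_{\theta_n}$, and taking expectations proves the claim. Testing against $g\operatorname{sign}(M_{\theta_n}g)$ and using $M_\theta g=0$, we obtain
$$
Q_{\theta_n}|M_{\theta_n}g|\to0.\tag{5.2}
$$

Next we show that
$$
\limsup_nQ_{\theta_n}(\psi_{\theta_n}-g)^2\le\eta^2.\tag{5.3}
$$
Under $P_{\theta_n}$, the function $f_n=\psi_{\theta_n}-g+M_{\theta_n}g$ generates martingale differences with uniformly integrable squares. The variables $(k^{-1/2}\mathbb S_kf_n)^2$ are then uniformly integrable over $k$ and $n$. To see this, truncate as in (2.3). The bounded part has bounded normalized fourth moments by Burkholder's inequality, and the remainder is uniformly small in $L_2$. Thus, given $\delta>0$, there is an $a$ with
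$$
Q_{\theta_n}f_n^2\le\delta+E_{\theta_n}\big(a^2\wedge(k^{-1/2}\mathbb S_kf_n)^2\big)\qquad\text{for all }k,n.
$$
By (L1),
$$
\rho(k)=\sup_{|\vartheta-\theta|\le1/k}E_\theta\big(1\wedge|k^{-1/2}\mathbb S_k(\psi_\vartheta-\psi_\theta)|\big)\to0.
$$
For fixed $k$, (5.2) and the total variation convergence give
$$
\limsup_nQ_{\theta_n}f_n^2\le\delta+\eta^2+(a^2+2a)\rho(k).
$$
Let $k\to\infty$ and then $\delta\to0$. Since $M_{\theta_n}g$ is bounded and satisfies (5.2), this proves (5.3).

Finally, put $\tilde T_n=T_n(\tilde{\mathbf X}_n)$ and $u_n=\tilde h_n-\tilde T_n-g$. By (4.3), $\|u_n\|_\infty=O(\log n)$. Under $P_\theta$ we have $\|u_n-(\psi_\theta-g)\|=o_p(1)$, so the ergodic theorem gives $n^{-1}\mathbb S_nu_n^2=\eta^2+o_p(1)$. By (L2), this also holds under $P_{\theta_n}$. Under that law, $n^{-1}\mathbb S_n(u_n^2-M_{\theta_n}u_n^2)$ has second moment $O(n^{-1}\log^4n)$. Therefore
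$$
n^{-1}\mathbb S_nM_{\theta_n}u_n^2=\eta^2+o_p(1).\tag{5.4}
$$
Now write
$$
\tilde\psi_{n,\theta_n}-\psi_{\theta_n}=(\tilde T_n-\theta_n)+u_n+(g-\psi_{\theta_n}).
$$
The first term is $o_p(1)$. The second is controlled by (5.4), and the third by (5.3) and Markov's inequality. Letting $\eta\to0$ completes the proof. □

**Remark.** Schick writes $\psi_\vartheta=W(\vartheta)\phi_\vartheta$, and (5.1) gives his conditions (7.7)–(7.9) with $W$ the identity matrix and $q=2$. Under the assumptions of Theorem 5.1, splitting into more than two parts therefore yields no additional influence functions.

The conclusion also holds for the factorization used in efficient estimation, where $W(\vartheta)=Q_\vartheta\psi_\vartheta\psi_\vartheta^\top$ is invertible. Let $\tilde W_n$ be $Q_ng_n^*g_n^{*\top}$ computed from $\tilde{\mathbf X}_n$, replaced by the identity if it is singular. Lemma 4.4 and (2.1), summed over pairs of candidates, show that $\tilde W_n$ is consistent for $W(\theta)$. Also $W(\theta_n)\to W(\theta)$, by (5.3) and the total variation convergence. Hence $\tilde W_n$ and $\tilde W_n^{-1}\tilde\psi_{n,\vartheta}$ satisfy (7.7)–(7.9).

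## 6. A slowly mixing model in which necessity fails

**Theorem 6.1.** *Let $b$ be positive and non-increasing, with $\inf_tb(2t)/b(t)>0$ and $\sum_tb(t)=\infty$. There is a semi-parametric model on a standard Borel space, with $\Theta=(0,1)$ and $|\psi_\theta|\le2$, having the following properties.*

(a) *Every law satisfies (B0) and $\beta_1(t)\le Cb(t)$, with a common $C$, and (L1)–(L3) hold.*

(b) *An efficient estimate with influence function $\psi_\theta$ exists.*

(c) *No functions $h_n$ satisfy (1.2) and (1.3) for $h=\theta+\psi_\theta$ at $\theta=1/2$ and all values of the nuisance parameter. This remains so if $h_n$ may use any fixed number of independent copies of the sample.*

The chain moves in runs. The first observation of a run reveals a sign that is needed throughout the run. An estimate based on the whole path can remember this sign, but a function of two consecutive observations cannot. The underlying holding chain is of the kind used by Doukhan *et al.* (1994).

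**Proof.** *The model.* We may assume that $b(1)\le1$ and $b(t)\to0$. (If $b$ has a positive limit, replace it by $1/t$.) Put $w_i=b(2^i)-b(2^{i+1})$ for $i\ge2$. Then $\sum w_i\le1$, and by Cauchy condensation
$$
\sum_{i\ge2}2^iw_i\ge\tfrac12\sum_{i\ge2}2^ib(2^i)=\infty.\tag{6.1}
$$
Let $\mathbb A=\{\pm2,\pm3,\dots\}$. Define a law $\nu$ on the set of *labels* $\{1\}\cup\mathbb A$ by $\nu(\pm i)=2^{-i-1}w_i$, with the remaining mass at 1. Put $p(a)=2^{-|a|}$ and $\mu=\sum_a\nu(a)/p(a)\le3$. Let $\bar\nu$ be the product of $\nu$ and the uniform law on $[0,1)$.

Define a chain $(A_j,V_j)$ as follows. With probability $p(A_{j-1})$ a new *run* starts at time $j$, and $(A_j,V_j)$ is drawn from $\bar\nu$. Otherwise the state is kept. We use the stationary version, whose marginal law is $\pi=\bar\nu/(\mu p)$. Independently, let $\varepsilon_j$ be i.i.d. signs with mean $\theta$.

The nuisance parameter is an arbitrary measurable map $\kappa:[0,1)\to\{0,1\}^{\mathbb A}$. Let $e(a)$ be the $a$th unit vector for $a\in\mathbb A$, and let $e(1)=0$. We observe $X_j=(V_j,U_j,D_j,Y_j)$, where
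$$
U_j=\kappa(V_j)+e(A_j)\pmod 2,\qquad Y_j=\operatorname{sign}(A_j)\,\varepsilon_j,
$$
and $D_j$ equals $\operatorname{sign}(A_j)$ if a run starts at $j$ and $0$ otherwise. We call $(V_j,U_j)$ the *name* of the current run.

For fixed $\kappa$, $X_j$ determines $A_j$ and $\varepsilon_j$. So $(X_j)$ is a stationary Markov chain, and we may define $\psi_\theta(X_{j-1},X_j)=\varepsilon_j-\theta$. Conditions (L1) and (L3) are immediate, and (L2) is the usual contiguity for coin tossing.

Multiply each $Y_j$ by the most recent non-zero $D_i$, $i\le j$, or by zero if there is none, and average. The result is $n^{-1}\sum_{j=1}^n\varepsilon_j+O_p(1/n)$, because only the initial run can be affected. This estimate is efficient even in the submodel with $\kappa$ known. This proves (b).

*The mixing rate.* The kernel $L$ of $(A_j,V_j)$ acts on $L_2(\pi)$ by
$$
Lf=(1-p)f+\mu\langle p,f\rangle p.
$$
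It is self-adjoint and positive semi-definite, and it fixes constants. Let $u_t$ be the probability that a run starts at time $t$, given that one starts at time 0. Then $u_0=1$ and, for $t\ge1$,
$$
u_t=\mu\langle p,L^{t-1}p\rangle\ge\mu\langle p,1\rangle^2=1/\mu.
$$
Decomposing at the start of the last run gives
$$
\bar\nu L^t=\sum_{j=0}^tu_{t-j}(1-p)^j\,\bar\nu\ \ge\ (1-(1-p)^{t+1})\,\pi.
$$
So $\bar\nu L^t$ is within $R(t)=\int(1-p)^t\,d\pi$ of $\pi$ in total variation. Distinguishing whether or not a new run has started by time $t$, we obtain $\beta_1(2t+1)\le2R(t)$. Moreover,
$$
R(t)\le2^{-t}+\sum_{i\ge2}w_i\exp(-t2^{-i}).
$$
The terms with $2^i>t$ sum to at most $b(t)$. For $2^i\le t$, the doubling property gives $b(2^i)\le C(t2^{-i})^\gamma b(t)$ for some $\gamma>0$. These terms and $2^{-t}$ therefore contribute $O(b(t))$. As $\beta_1$ is non-increasing, a further use of doubling proves (a).

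*A random nuisance parameter.* Let $\theta=1/2$. Suppose that $h_n$, based on $q-1$ independent copies, satisfies (1.2) and (1.3) for every $\kappa$. Put $\delta_j=\tilde h_n(X_{j-1},X_j)-\varepsilon_j$. By Lemma 3.1,
$$
\sum_{j=1}^n\delta_j=o_p(n^{1/2}),\qquad\sum_{j=1}^n\delta_j^2=o_p(n).\tag{6.2}
$$
By dominated convergence, (6.2) also holds if $\kappa$ is drawn from a fixed prior. We now choose that prior.

Number the runs $0,1,2,\dots$, with run 0 containing time 0. The runs $1,2,\dots$ are i.i.d. with mean length $\mu\le3$. So, with $N=\lfloor n/8\rfloor$, run $2N+1$ ends before time $n$ with probability tending to one.

Call a transition $(X_{j-1},X_j)$ *interior* if $D_{j-1}=D_j=0$. Let $a_i$ be the label of run $2i$, let $\ell_i$ be its number of interior transitions, and let $z_i$ be the sum of $\varepsilon_j$ over them. Let $\omega_i$ be independent fair signs and $\chi_i$ independent fair $\{0,1\}$-variables. For $I\ge2$ put
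$$
H_i^I=\ell_i^2\,1\{|a_i|\ge I,\ z_i\ge\ell_i/4,\ \omega_i=-1\}.
$$
An average of the $\varepsilon_j$ has mean $1/2$ and is at most 1. It is therefore at least $1/4$ with probability at least $1/3$. Also $E(\ell_i^2\mid a_i)\ge c4^{|a_i|}$ for some $c>0$. By (6.1), $EH_i^I=\infty$. The law of large numbers thus provides increasing integers $n_I$ such that, for $n=n_I$,
$$
P\Big(\sum_{i\le N}\chi_iH_i^I\ge n\Big)\ge1-1/I.\tag{6.3}
$$
These integers do not depend on $\kappa$. Under the prior, each coordinate $\kappa_a$ is constant on the dyadic intervals of length $2^{-n_{|a|}}$, and all these values are independent fair bits.

From now on $n=n_I$ and $I\to\infty$. Except with probability at most $q^2(n+1)^22^{-n}$, the runs seen in the $q$ samples have their $V$-values in distinct dyadic intervals of length $2^{-n}$. On this event, the coordinates $|a|\ge I$ of their $U$-values are independent fair bits, given all other ingredients.

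Let $P^*$ be the law obtained by drawing these coordinates afresh for every run of every sample. Then (6.2) holds under $P^*$, and we work under this law. Condition on the auxiliary samples and on $(\kappa_a)_{|a|<I}$. Given also the labels, lengths and signs $\varepsilon_j$, the names of the runs are independent. All runs with label 1 or with $|a|\ge I$ have the same name distribution $\lambda$, which depends only on $(\kappa_a)_{|a|<I}$.

Let $G$ be the set of names $x$ such that
$$
|\tilde h_n((x,0,y),(x,0,y'))-y'|\le1/8\qquad\text{for all }y,y'\in\{-1,1\}.
$$
With a fixed positive probability, a run has label 1 and shows all four pairs $(y,y')$ among its interior transitions. If its name is outside $G$, such a run contributes at least $1/64$ to $\sum\delta_j^2$. The conditional law of large numbers and (6.2) therefore give
$$
P^*(\lambda(G)\ge1/2)\to1.\tag{6.4}
$$

*Changing signs.* Form a second path $X'$ by replacing $a_i$ with $\omega_ia_i$ whenever $i\le N$ and $|a_i|\ge I$. Keep all names, lengths and $\varepsilon_j$, and recompute $D_j$ and $Y_j$. Under $P^*$, the paths $X$ and $X'$ have the same joint law with $(\varepsilon_j)$ and the auxiliary samples. So the residuals $\delta_j'$ of $X'$ also satisfy (6.2).

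Let $\Delta_i$ be the sum of $\delta_j-\delta_j'$ over the transitions that touch run $2i$. No transition touches two even-numbered runs. Hence $\sum_{i\le N}\Delta_i=o_p(n^{1/2})$.

Exchanging the two versions of run $2i$ preserves the joint law and changes the sign of $\Delta_i$ alone. So, given their absolute values, the $\Delta_i$ have independent fair signs. By the Paley–Zygmund inequality, $(\sum\Delta_i)^2\ge\frac12\sum\Delta_i^2$ with conditional probability at least $1/12$. Therefore $\sum_{i\le N}\Delta_i^2=o_p(n)$.

Let $\Delta_i^\circ$ be the part of $\Delta_i$ that comes from interior transitions. At most three other transitions touch the run. Thus, with probability tending to one,
$$
\sum_{i\le N}(\Delta_i-\Delta_i^\circ)^2\le6\sum_{j=1}^n(\delta_j^2+\delta_j'^2).
$$
Consequently
$$
\sum_{i\le N}(\Delta_i^\circ)^2=o_p(n).\tag{6.5}
$$

On the other hand, suppose $H_i^I>0$ and the name of run $2i$ is in $G$. The $Y$-values of the two versions are then opposite, so
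$$
|\Delta_i^\circ|\ge2z_i-\ell_i/4\ge\ell_i/4.
$$
When $\lambda(G)\ge1/2$, the indicators that the names of these runs lie in $G$ stochastically dominate the $\chi_i$, conditionally on the $H_i^I$. By (6.3) and (6.4), $\sum_{i\le N}(\Delta_i^\circ)^2\ge n/16$ with probability tending to one. This contradicts (6.5) and proves (c). □

**Remark.** Taking the constant local sequence $\theta_n=1/2$ shows that Schick's conditions (7.7)–(7.9) cannot be met in this model for any $q$. This applies both to $W=1$ and to the inverse information $W(\theta)=1-\theta^2$, since in either case $1/2+W(1/2)\tilde\phi_n$ would satisfy (1.2) and (1.3).

Theorems 4.1 and 6.1 together locate the threshold.

**Corollary 6.2.** *Let $b$ be positive and non-increasing with $\inf_tb(2t)/b(t)>0$. Consider all models whose laws satisfy (B0) and $\beta_1(t)=O(b(t))$, and all square-integrable $h=\theta+\psi$ with $M\psi=0$. The existence of an estimate satisfying (1.1) is equivalent, in all these problems, to the existence of functions satisfying (1.2) and (1.3) if and only if $\sum_tb(t)<\infty$.*
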